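# CUBIC SCORE ESTIMATION IN TWO-SOURCE ICA: A SHORT PROOF OF THE ABSENCE OF LOCAL MINIMA FOR SOURCES OF EQUAL KURTOSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Babaie-Zadeh, Bahmani and Jutten proved that, for two identically distributed non-binary sources and exact expectations, a cubic estimate of the score functions frees mutual information descent of spurious local minima. We give a short proof by writing the estimated gradient as a fixed function of the rotation angle times a sum of squares. The proof applies wherever the estimator is defined, and it needs only two whitened independent sources with finite sixth moments and equal kurtosis. An example shows that the last assumption cannot be dropped.

## 1. INTRODUCTION

In Blind Source Separation, independent signals are to be recovered from unknown mixtures. For linear mixtures, Independent Component Analysis (ICA) does this by making the outputs of a linear system independent, and after whitening only a rotation is unknown [2]. With two independent sources $s_1,s_2$ of zero mean and equal variance, the outputs are

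$$
\begin{cases} y_1=c\,s_1-d\,s_2\\ y_2=d\,s_1+c\,s_2\end{cases}
\qquad c\triangleq\cos\theta,\quad d\triangleq\sin\theta. \tag{1}
$$

The *separating* angles are the multiples of $\pi/2$. They may be sought by the iteration

$$
\theta\leftarrow\theta-\mu\hat f(\theta), \tag{2}
$$

where $\mu>0$ and $\hat f$ estimates the derivative of the Mutual Information (MI) of the outputs.

Exact entropy criteria can have non-separating minima when the sources are multimodal [3], while kurtosis criteria for two sources are more robust in this respect [4]. Babaie-Zadeh, Bahmani and Jutten [1, Theorem 2] showed that (2) has no such minima when the sources are identically distributed and non-binary and $\hat f$ is built from odd cubic polynomials.

Their proof is the only one we know of. It solves for the coefficients of the estimator, computes the output moments up to order six, expands two determinants in powers of $\sin2\theta$, differentiates the resulting quotient, and settles the signs by two uses of the Cauchy inequality.

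In this paper, one orthogonality relation replaces those steps. The estimator is never solved for, and no moment of order above four is computed. After the proof, we also give a negative answer to the question, raised in [1], of whether the theorem holds for arbitrary pairs of source distributions.

## 2. PRELIMINARY ISSUES

As in [1], all expectations are exact, and the sources have finite sixth moments, which the estimator requires.

### 2.1 The estimated gradient

The function studied in [1] is

$$
\hat f(\theta)\triangleq E\{y_1\hat\psi_2(y_2)-y_2\hat\psi_1(y_1)\}. \tag{3}
$$

Here $\hat\psi_i(t)=v_it+w_it^3$ is the least squares estimate [5, 6] of the score function of $y_i$. Its two coefficients are defined by the normal equations

$$
E\{y_i\hat\psi_i(y_i)\}=1,\qquad E\{y_i^3\hat\psi_i(y_i)\}=3E\{y_i^2\}. \tag{4}
$$

Multiplying both sources by $\sigma>0$ divides $\hat\psi_i(y_i)$ by $\sigma$ and leaves (3) unchanged. We therefore take the sources, and hence the outputs, to have unit variance.

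The algorithm is defined on the set $D$ of angles at which the linear system (4) is nonsingular for $i=1,2$. The output moments are trigonometric polynomials in $\theta$, so $D$ is open and $v_i,w_i$ are smooth on $D$. Binary sources are excluded in [1] in order to avoid singular systems. We simply work on $D$, which is described in Remark 1.

### 2.2 Local minima of the algorithm (2)

Following [1, Section 2.2], an angle $\theta\in D$ is a *stable point* of (2) if $\hat f(\theta)=0$ and $\hat f'(\theta)>0$. The algorithm is *free of local minima* if every stable point is a separating angle.

## 3. THE MAIN IDEA

The score function of a standard Gaussian variable is the identity. Since $E\{y_1y_2\}=0$, we can subtract it from each $\hat\psi_i$ without changing (3). What remains is

$$
r_i\triangleq\hat\psi_i(y_i)-y_i,
$$

a linear combination of $y_i$ and $y_i^3$. In these terms, (3) and (4) read

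$$
\hat f(\theta)=E\{y_1r_2\}-E\{y_2r_1\}, \tag{5}
$$

$$
E\{y_ir_i\}=0,\qquad E\{y_i^3r_i\}=3-E\{y_i^4\}. \tag{6}
$$

Now look at the plane spanned by $y_1$ and $y_1^3$, with inner product $E\{XY\}$. Both $r_1$ and the projection of $y_2$ lie in this plane and are orthogonal to $y_1$, so they are collinear. As we shall see, their ratio depends on $\theta$ alone when the sources have equal kurtosis. Thus $E\{y_2r_1\}$ is a known multiple of $E\{r_1^2\}$, and its sign can be read off.

## 4. THE MAIN THEOREM

The following statement contains Theorem 2 of [1].

**Theorem 1.** *Let $s_1,s_2$ be independent, with zero mean, unit variance, finite sixth moments and the same kurtosis $\kappa=E\{s_i^4\}-3$. Then, for all $\theta\in D$,*

$$
\hat f(\theta)=\frac{\sin4\theta}{3+\cos4\theta}\;E\{r_1^2+r_2^2\}, \tag{7}
$$

*and the algorithm (2) is free of local minima. More precisely, if $\kappa\neq0$, the zeros of $\hat f$ are the multiples of $\pi/4$ in $D$, with $\hat f'>0$ at the separating ones and $\hat f'<0$ at the others. If $\kappa=0$, then $\hat f$ vanishes identically.*

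**Proof.** Expand using (1). The terms containing a source to the first power have zero mean, so

$$
\begin{aligned}
E\{y_1^4\}&=(c^4+d^4)(\kappa+3)+6c^2d^2=3+\tfrac{\kappa}{4}(3+\cos4\theta),\\
E\{y_1^3y_2\}&=(c^3d-cd^3)(\kappa+3)-3c^3d+3cd^3=\tfrac{\kappa}{4}\sin4\theta .
\end{aligned} \tag{8}
$$

Put $\rho\triangleq\sin4\theta/(3+\cos4\theta)$. By (6) and (8), the variable $y_2+\rho r_1$ is orthogonal to $y_1$ and to $y_1^3$. It is therefore orthogonal to their linear combination $r_1$:

$$
-E\{y_2r_1\}=\rho\,E\{r_1^2\}.
$$

Replacing $\theta$ by $\theta-\pi/2$ turns $(y_1,y_2)$ into $(y_2,-y_1)$ and preserves $\rho$, so also $E\{y_1r_2\}=\rho\,E\{r_2^2\}$. By (5), the sum of these two identities is (7).

Suppose $\kappa\ne0$. Then $E\{y_1^3r_1\}\neq0$ by (6) and (8), so $E\{r_1^2\}>0$. Thus (7) has the form $\hat f(\theta)=h(\theta)\sin4\theta$, with $h$ smooth and positive on $D$. Its zeros are the angles $k\pi/4\in D$, and

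$$
\hat f'(k\pi/4)=4(-1)^k\,h(k\pi/4).
$$

This is positive for even $k$ and negative for odd $k$.

Suppose $\kappa=0$. Both outputs then have fourth moment $3$, so (6) makes each $r_i$ orthogonal to itself. Hence $\hat f\equiv0$, and there is no stable point. □

**Remark 1 (the set $D$).** The matrix of (4) is the Gram matrix of $y_i$ and $y_i^3$. It is singular exactly when these variables are proportional, that is, when $y_i$ is supported on a set $\{0,\pm u\}$.

Suppose the sources are non-binary, so that each support has at least three points. At a non-separating angle, $y_i$ is a sum of two independent variables with this property, so its support has at least five points. Hence $D$ contains every non-separating angle. It also contains the separating angles, unless a source is ternary with values $\{0,\pm u\}$. This exception, in which (4) is singular at exact separation, is overlooked in [1, Lemma 1]. Theorem 1 covers it as stated.

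**Remark 2 (relation to earlier work).** The factor $\sin4\theta$ already appears in [1, Eq. (19)], where its cofactor is an explicit quotient involving determinants. The degenerate case $\kappa=0$ is noted in [1, Remark 3]. The formulas (8) are instances of the multilinearity of cumulants, a standard tool in ICA [2].

The quantity $E\{r_i^2\}=E\{\hat\psi_i(y_i)^2\}-1$ is also classical. It is the Fisher information contained in a finite-dimensional space, in the sense of Kagan [7], minus its Gaussian value. The same excess for the true score gives the curvature of the output entropy at a separating point [3]. What we add is the orthogonality argument, which ties $\hat f$ to this excess at every angle of $D$.

**Remark 3 (unequal kurtoses).** Section 5 of [1] leaves open whether the theorem holds for sources with different distributions. By Theorem 1 it does when the kurtoses agree. The following example, which plays no part in the proof above, shows that it fails in general.

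**Example.** Take symmetric unit-variance sources having densities, with fourth cumulants $a,b$ and sixth cumulants $A,B$. Then $D=\mathbb R$. Put $x=\cos^2\theta$. By additivity of cumulants, the kurtosis of $y_1$ and the determinant of its system (4) are

$$
\begin{aligned}
K(x)&=ax^2+b(1-x)^2,\\
L(x)&=E\{y_1^6\}-E\{y_1^4\}^2=6+9K-K^2+Ax^3+B(1-x)^3>0 .
\end{aligned}
$$

Solving (4) gives $w_1=-K/L$, and expanding as in (8) gives $E\{y_1^3y_2\}=\frac14K'(x)\sin2\theta$. Let $G\triangleq KK'/L$. Using the shift $\theta\to\theta-\pi/2$ for the second output, we obtain

$$
\hat f(\theta)=\tfrac14\sin2\theta\,\big[G(\cos^2\theta)-G(\sin^2\theta)\big].
$$

Therefore $\hat f(\pi/4)=0$ and $\hat f'(\pi/4)=-\frac12G'(\frac12)$.

Now let $s_1$ and $s_2$ be Student variables with $\nu>6$ and $14$ degrees of freedom, scaled to unit variance. Then $b=3/5$ and $B$ are fixed, while

$$
a=\frac{6}{\nu-4},\qquad A=\frac{240}{(\nu-4)(\nu-6)}.
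$$

As $\nu\downarrow6$, we have $a\to3$ and $A\to\infty$. At $x=\frac12$ this gives $(K,K',K'')\to(\frac9{10},\frac{12}5,\frac{36}5)$ and $L'/L\to6$. Hence $G(\frac12)>0$ for $\nu$ near $6$, and

$$
\frac{G'}{G}=\frac{K'}{K}+\frac{K''}{K'}-\frac{L'}{L}\;\longrightarrow\;\frac83+3-6=-\frac13 .
$$

For every $\nu>6$ sufficiently close to $6$, it follows that $\hat f'(\pi/4)>0$. The non-separating angle $\pi/4$ is then a stable point of (2).

## 5. CONCLUSION

For two whitened sources with finite sixth moments and equal kurtosis, the cubic estimate of the MI gradient, wherever it is defined, equals $\sin4\theta/(3+\cos4\theta)$ times a sum of squares. This follows from the normal equations and two fourth moments, and it gives the theorem of [1] directly.

With unequal kurtoses a spurious stable point can occur, even for symmetric unimodal sources. Like those of [1], our results concern two sources and exact expectations. They do not address finite samples or larger mixtures.
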